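# The capacity region of the pure-interference bosonic multiple access channel to within O(√log N) bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two senders feed the input ports of a lossless beamsplitter with splitting ratio $k\ge1$, and a receiver holds one output port. Yen and Shapiro found the capacity region of this channel for coherent-state encodings and left the unrestricted region open. We determine the unrestricted region to within $O(1+\sqrt{\log(1+N)})$ bits per sender, uniformly in $k$, where $N$ is the smaller photon budget. The gap is constant whenever $N$ is at most a fixed power of $k$. The answer is a staircase. With equal budgets $N=k^\alpha-1$, the weakly coupled sender has capacity $(\alpha-\operatorname{dist}(\alpha,\mathbb Z))\log k+O(1+\alpha)$, while Gaussian encodings give $\max\{\alpha-\frac12,0\}\log k+O(1)$. At $\alpha=1$, non-Gaussian light therefore doubles the rate as $k\to\infty$. Our codes displace explicit multi-scale comb states, and the receiver decodes the two quadratures in turn, the first non-destructively. The converse holds for arbitrary codewords, including those entangled across channel uses.

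---

A basic task of optical information theory is to decide which states of light carry the most information. For one sender and a pure-loss channel, laser light is optimal. With transmissivity $\eta$ and mean photon number $N$, coherent states achieve the capacity $g(\eta N)$ [1], where
$$g(x)\equiv(x+1)\log(x+1)-x\log x .$$
Gaussian encodings remain optimal for phase-insensitive Gaussian channels [2] and for general single-mode Gaussian channels [3].

The simplest channel with two senders is the pure-interference multiple access channel (MAC),
$$\hat c=\sqrt\eta\,\hat a+\sqrt{1-\eta}\,\hat b. \tag{1}$$
Sender 1 controls $\hat a$ with mean photon budget $N_A$, Sender 2 controls $\hat b$ with budget $N_B$, and the receiver holds $\hat c$. Put $N'\equiv\eta N_A+(1-\eta)N_B$. Yen and Shapiro [4] showed that the coherent-state capacity region is
$$R_1\le g(\eta N_A),\quad R_2\le g((1-\eta)N_B),\quad R_1+R_2\le g(N'),$$
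and that every encoding obeys
$$R_1\le g(N_A),\quad R_2\le g(N_B),\quad R_1+R_2\le g(N'). \tag{2}$$
They found that squeezing enlarges the first region and attains (2) to leading order when $\eta$ is fixed and the budgets grow. They also remarked that the true capacity region might require non-Gaussian states. The two bounds on $R_1$ can differ by nearly $\log(1/\eta)$ bits, so for an unbalanced beamsplitter they leave even the leading term undetermined.

Wilde and Guha [5] built a sequential receiver from non-destructive binary tests, which achieves the coherent-state region for a range of parameters. They asked how to decode encodings that go beyond this region. Later work added thermal noise [6] and gave a simultaneous decoder for the coherent-state region [7]. The largest rate of Sender 1 is also the passive environment-assisted classical capacity of the beamsplitter [8], [9]. For *quantum* communication, a helper can do much better with Fock states [10] or Gottesman–Kitaev–Preskill (GKP) states [11], [12] than with Gaussian ones. The lattice-matched GKP construction of Wang and Jiang [12] is the closest precedent for our codes. To our knowledge, no earlier work improves (2) or separates Gaussian from general encodings for classical communication over (1).

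In this paper, we determine the capacity region of (1) up to a small additive gap, in the spirit of Etkin, Tse, and Wang [13]. It suffices to add one inequality to (2). This inequality has the shape of a staircase: for large splitting ratio, there are wide ranges of power in which more power does not help Sender 1, and they alternate with ranges in which the rate grows twice as fast as Gaussian states allow. In particular, Gaussian encodings and the bound (2) can each miss the capacity by arbitrarily many bits.

Section I fixes notation, and Section II states the results. Section III gives the encodings and the receiver. Section IV treats examples, and Section V lists open questions. The appendices prove the outer bounds and the estimates for the comb states.

## I. Notation and Definitions

Logarithms have base two. We write $H$ for von Neumann or Shannon entropy, $h$ for differential entropy, and $(x)_+\equiv\max\{x,0\}$. Constants hidden by $O(\cdot)$ are absolute. The quadratures satisfy $[\hat x,\hat p]=i$. We often use
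$$\log(1+x)\le g(x)\le\log(1+x)+\log e .$$

A code of length $n$ assigns an arbitrary $n$-mode state to each message of each sender. The messages are independent and uniform, and the senders share no entanglement. The mean photon numbers, averaged over messages, are at most $nN_A$ and $nN_B$. The receiver may use any measurement. The capacity region $\mathcal C$ is the closure of the set of rate pairs achievable with vanishing average error, and $C_1$ is the largest $R_1$ in $\mathcal C$.

We assume $N_A,N_B>0$ and, exchanging the senders if necessary, $0<\eta\le1/2$. Define
$$k\equiv\frac{1-\eta}{\eta},\qquad \kappa\equiv\log k,\qquad \tau\equiv k^{-1/2},$$
$$a\equiv\log(1+N_A),\qquad b\equiv\log(1+N_B).$$
The results involve the two quantities
$$r\equiv\frac{a+b-\kappa}{2},\qquad \Gamma\equiv r+\operatorname{dist}(r,\kappa\mathbb Z). \tag{3}$$
Since $1+N'=\eta2^a+(1-\eta)2^b$, we have
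$$\max\{a-\kappa,b\}-1\le g(N')\le\max\{a-\kappa,b\}+3. \tag{4}$$

## II. Capacity region for arbitrary encodings

**Theorem 1.** *Let $\mathcal O$ be the set of nonnegative rate pairs that satisfy (2) and*
$$R_1\le\max\{a-\kappa,\Gamma\}+7. \tag{5}$$
*Then $\mathcal C\subseteq\mathcal O$. Conversely, if $(R_1,R_2)\in\mathcal O$, then $((R_1-\Delta)_+,(R_2-\Delta)_+)\in\mathcal C$, where*
$$\Delta=c_0\left(1+\min\left\{\kappa,\frac{\min\{a,b\}}{\kappa}\right\}\right)\le c_0\left(1+\sqrt{\min\{a,b\}}\right).$$
*Here $c_0$ is an absolute constant, and $\Delta=c_0$ if $\kappa=0$.*

By (4), the largest $R_1$ in $\mathcal O$ is within $O(1)$ of
$$R^*\equiv\max\{a-\kappa,\ \min\{a,b,\Gamma\}\},$$
so $C_1=R^*+O(\Delta)$. The next theorem shows that the distance term in (3) is the gain from non-Gaussian light.

**Theorem 2.** *If every codeword of Sender 2 is a mixture of $n$-mode Gaussian states, then*
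$$R_1\le\max\{0,a-\kappa,r\}+5, \tag{6}$$
*whatever states Sender 1 uses. Displaced squeezed states achieve every pair obeying (2) and (6), to within $O(1)$ bits per sender.*

Finally, the staircase disappears at very high power, and the order of the gap between $\mathcal C$ and $\mathcal O$ cannot be improved.

**Theorem 3.** *Suppose that $\kappa\ge1$.*

1. *If $\min\{a,b\}\ge3\kappa^3$, then $C_1\le\max\{a-\kappa,r\}+10$. Hence squeezed states achieve all of $\mathcal C$ to within $O(1)$ bits per sender.*
2. *If $a=b=j\kappa$ for an integer $j\ge1$, then $(a,0)\in\mathcal O$, but*
$$C_1\le a-\tfrac13\min\{j,\lfloor\kappa\rfloor\}+7.$$
*For $j=\kappa$, the deficit is at least $\frac13\sqrt a-7$.*

We prove the direct parts in Section III and the outer bounds in Appendix B.

The idea of the converse is as follows. We measure the sensitivity of a state to displacements at scale $v$ by the growth of its entropy under Gaussian noise of variance near $2^v$. A pure state cannot be insensitive at both $v$ and $-v$. Each output port of the beamsplitter ties the sensitivity of one input at scale $v$ to that of the other at $v+\kappa$. Using both ports ties the state of Sender 2 at scale $v$ to itself at $v+2\kappa$. The errors in these comparisons, summed over all scales, are controlled by the entanglement between the ports, and this entanglement subtracts from the rate. The scales $-v$ and $v$ are connected when $v\in\kappa\mathbb Z$, which produces (3).

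## III. Explicit encodings and receiver

Each sender displaces a fixed single-mode pure state, which we call a seed. Let $\phi$ and $\psi$ be the seeds of Senders 1 and 2. Let $x_A,x_B$ be independent random variables with their position distributions, and define $p_A,p_B$ likewise for momentum. Set
$$U\equiv x_B+\tau x_A,\qquad V\equiv p_B+\tau p_A,\qquad E\equiv h(U)+h(V).$$
Let $X$ be an independent centered Gaussian variable of variance $t_A\equiv N_A/(2k)$.

**Lemma 4.** *Suppose that the seeds have zero mean quadratures and mean photon numbers below $N_A/2$ and $N_B/2$, respectively. Then the following region is achievable:*
$$\begin{aligned}
R_1&\le\big(h(X+U)+h(X+V)-E\big)_+,\\
R_2&\le\big(\log(\pi eN_B)-E\big)_+,\\
R_1+R_2&\le\big(\log(\pi e(N_A/k+N_B))-E\big)_+.
\end{aligned}\tag{7}$$

**Proof.** We run one classical code in each quadrature.

**Codebook Construction.** Consider the classical MACs with inputs $(Y_1,Y_2)$ and outputs $\tau Y_1+Y_2+U$ and $\tau Y_1+Y_2+V$. The noises have bounded densities and finite variances, because the seeds have finite energy. Apply the classical MAC coding theorem [14] to each channel, with Gaussian inputs of variances $N_A/2$ and $N_B/2$.

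Each sender splits the message into two parts and encodes one part with each code. The $i$th mode is the seed, shifted in $\hat x$ by the $i$th letter of the first codeword and in $\hat p$ by that of the second. A shift by $(u,v)$ adds $(u^2+v^2)/2$ photons, so the budgets are met.

**Two-Stage Decoding.** Measuring $\hat x/\sqrt{1-\eta}$ on all received modes would give exactly the output of the first classical channel. The receiver measures only which decoding region contains this output. This is a projective measurement, whose projectors are indicator functions of $n$ commuting quadratures. The receiver then measures $\hat p/\sqrt{1-\eta}$ on every mode by homodyne detection and applies the second classical decoder.

**Error Analysis.** Fix the messages, and let $\Psi$ be the pure state of both output ports. Let $\Pi$ and $\Pi'$ project onto the correct decoding regions in position and momentum. The classical error probabilities are $\epsilon=\|(I-\Pi)\Psi\|^2$ and $\epsilon'=\|(I-\Pi')\Psi\|^2$. As in the gentle measurement argument of [15],
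$$\|\Psi-\Pi'\Pi\Psi\|\le\sqrt\epsilon+\sqrt{\epsilon'} .$$
The error probability $1-\|\Pi'\Pi\Psi\|^2$ is at most twice this quantity. Its average over messages therefore vanishes.

We thus achieve the sum of the two classical pentagons. Their corner points add, so their three mutual information bounds add. This gives the first line of (7). The other two follow by dropping the independent noise from the output entropies. ∎

By (4), the last two bounds in (7) are at least those in (2), minus $E+O(1)$. Also, $h(X+U)$ and $h(X+V)$ are at least $h(X)$, so the first bound is at least $a-\kappa-E-O(1)$. It remains to find seeds with small $E$ for which the first bound is large.

**Squeezed seeds.** Suppose that $N_A,N_B\ge50$. Put
$$s=\min\{N_B,kN_A\}/50,\qquad s'=\max\{1,s/k\}.$$
Let $\psi$ and $\phi$ be squeezed vacua with momentum variances $s/2$ and $s'/2$. They meet the energy conditions of Lemma 4. We have $\operatorname{Var}U\le1/s$ and $s/2\le\operatorname{Var}V\le s$, so $E\le\log(2\pi e)$. The first bound in (7) is at least
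$$\tfrac12\log t_A+\tfrac12\log(t_A+s/2)\ge\max\{a-\kappa,\min\{a,r\}\}-O(1). \tag{8}$$

**Comb seeds.** For an integer $Q\ge1$ and a real $\delta>0$, define
$$c_Q(q)\equiv Q^{-1/2}\cos\frac{\pi q}{2Q}\quad(q\in\mathbb Z,\ |q|<Q),$$
$$u_\delta(x)\equiv\delta^{-1/2}\cos\frac{\pi x}{2\delta}\quad(|x|<\delta),$$
and let both vanish elsewhere. Suppose that $k\ge25$, and put $Q=\lfloor\sqrt k\rfloor$. Fix integers $j\ge1$ and $1\le P\le Q$, and set $\ell_i\equiv k^{(j+1)/2-i}$ for $1\le i\le j$. The $j$-level seeds have wave functions
$$\begin{aligned}
\psi(x)&=\sum_{q\in\mathbb Z^j}c_P(q_1)\prod_{i=2}^jc_Q(q_i)\;u_{\ell_j/(4P)}\Big(x-\sum_{i=1}^jq_i\ell_i\Big),\\
\phi(x)&=\sum_{q'\in\mathbb Z^{j-1}}\prod_{i=1}^{j-1}c_Q(q'_i)\;u_{\ell_j/4}\Big(x-\tau\sum_{i=1}^{j-1}q'_i\ell_i\Big).
\end{aligned}\tag{9}$$
For $j=1$, $\psi$ is a finite-energy grid state of GKP type and $\phi$ is a single bump. For larger $j$, each tooth of $\psi$ is itself a comb.

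Because $\tau^2\ell_i=\ell_{i+1}$, the beamsplitter places every level of $\phi$ on a level of $\psi$. This holds for every real $k$. The use of alternate digits comes from classical interference alignment [16]. Here the alignment must hold in both conjugate quadratures.

**Lemma 5.** *The seeds (9) are normalized and have zero mean quadratures. The mean photon numbers of $\phi$ and $\psi$ are at most $21k^{j-1}$ and $21P^2k^{j-1}$. Moreover, $E\le6j+5$ and*
$$h(X+U)+h(X+V)\ge\log\big(P^2\min\{k^{j-1},t_A\}\big)-2.$$

The proof is in Appendix C.

**Proof of the direct parts of Theorems 1 and 2.** If $\min\{N_A,N_B\}<50$, then (2) and (4) give $R_1\le(a-\kappa)_++O(1)$. Vacuum seeds have $E\le\log(2\pi e)$, so they achieve (2) to within $O(1)$. Assume from now on that both budgets are at least $50$.

Equation (8) proves the direct part of Theorem 2. Since $\Gamma\le r+\kappa/2$, it also shows that squeezed seeds achieve $\mathcal O$ to within $\kappa/2+O(1)$. This settles the case $k<25$.

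For $k\ge25$, let $J\ge1$ be the largest integer with $k^{J-1}\le\min\{N_A,N_B\}/50$. For $1\le j\le J$, use the $j$-level seeds with
$$P=\Big\lfloor\sqrt{\min\{k,\ N_B/(50k^{j-1})\}}\Big\rfloor .$$
They meet the energy conditions. By Lemma 5, the first bound in (7) is at least $\Lambda_j-6j-O(1)$, where
$$\Lambda_j\equiv\min\{a,j\kappa\}+\min\{b,j\kappa\}-j\kappa=\min\{a,b,j\kappa,a+b-j\kappa\}.$$
The choice of $J$ gives $(J-1)\kappa\le\min\{a,b\}\le J\kappa+6$. Hence
$$\Lambda_{J-1}=(J-1)\kappa,\qquad\Lambda_J\ge\min\{a,b,a+b-J\kappa\}-6.$$
On the other hand,
$$\Gamma\le r+|r-(J-1)\kappa|=\max\{(J-1)\kappa,\ a+b-J\kappa\}.$$
Thus $\max\{\Lambda_{J-1},\Lambda_J\}\ge\min\{a,b,\Gamma\}-6$. The value $\Lambda_0=0$ is attained trivially. So for some $j\le J$, the first bound in (7) is at least $R^*-6J-O(1)$, and the other two are at least those in (2) minus $6J+O(1)$. Since $J\le1+\min\{a,b\}/\kappa$, the better of the squeezed and comb seeds gives the stated $\Delta$. ∎

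## IV. Examples

Take equal budgets $N_A=N_B=k^\alpha-1$, with $k>1$ and $\alpha>0$. Theorem 1 gives
$$C_1=\big(\alpha-\operatorname{dist}(\alpha,\mathbb Z)\big)\log k+O(1+\alpha).$$
The table shows the limit of the largest $R_1/\log k$ as $k\to\infty$.

| $\alpha$ | 1/2 | 1 | 3/2 | 2 | 5/2 | 3 |
|---|---|---|---|---|---|---|
| Coherent states | 0 | 0 | 1/2 | 1 | 3/2 | 2 |
| Gaussian states | 0 | 1/2 | 1 | 3/2 | 2 | 5/2 |
| **Capacity** | **0** | **1** | **1** | **2** | **2** | **3** |
| Outer bound (2) | 1/2 | 1 | 3/2 | 2 | 5/2 | 3 |

At $\alpha=1$, less than one photon per mode from Sender 1 reaches the receiver. Still, this sender can convey $\log k-O(1)$ bits per mode, within a constant of the rate of a lossless link. Gaussian states convey $\frac12\log k+O(1)$ bits, and coherent states at most two.

Passing to $\alpha=3/2$ multiplies both budgets by about $\sqrt k$, but raises $C_1$ by only $O(1)$. A further factor of $\sqrt k$ doubles it, to leading order.

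Our constants are not optimized, so these separations are proved only for large $k$. At $\eta=1/2$, the value used for the rate regions plotted in [5], coherent states are already within one bit of (2).

## V. Conclusion

We have determined the capacity region of the pure-interference bosonic MAC to within the gap $\Delta$, for all transmissivities and budgets. The gap is constant when the smaller budget is at most a fixed power of $k$. Theorem 3 gives a second constant-gap description at very high power.

A constant-gap formula between these two regimes remains open, as does the region at rates of order one, where an additive gap gives no information. It would also be useful to know how much extra loss the comb advantage tolerates. Finally, the first stage of our receiver is a non-destructive multimode measurement, like the vacuum-or-not test of [5]. We have not given an optical circuit for it or for preparing the combs.

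## Appendix A. Useful lemmas

All states in this appendix have $n$ modes and finite energy. We write $N_\rho$ for the mean photon number per mode, and $\rho\boxplus\sigma$ for the output of (1) on input $\rho\otimes\sigma$.

Let $\mathcal L_\lambda$ be the pure-loss channel of transmissivity $\lambda$, and $\mathcal A_G$ the quantum-limited amplifier of gain $G$. Let $\mathcal N_t$ displace each mode by an independent circular Gaussian variable $z$ with $\mathbb E|z|^2=t$. As in König and Smith [17], we study the entropy along this noise flow:
$$f_\rho(t)\equiv\tfrac1nH(\mathcal N_t(\rho)).$$
We use three known facts.

**(F1)** $H(\rho)\le ng(N_\rho)$, and the minimum output entropy of $\mathcal N_t$ is $ng(t)$ [2]. Thus $g(t)\le f_\rho(t)\le g(t+N_\rho)$.

**(F2)** $H(\mathcal L_\lambda(\rho))\ge H(\rho)+n\log\lambda$ and $H(\mathcal A_G(\rho))\ge H(\rho)+n\log G$ [18].

**(F3)** Holevo information is nonnegative and does not increase under channels.

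For $s<t$, the quantity $n[f_\rho(t)-f_\rho(s)]$ is the Holevo information of a Gaussian displacement of variance $t-s$ applied to $\mathcal N_s(\rho)$. So $f_\rho$ is nondecreasing. Adding more noise to this ensemble shows that its increments over intervals of equal length are nonincreasing, so $f_\rho$ is concave.

**Lemma 6 (Reflection).** *If $\psi$ is pure and $t>0$, then*
$$|f_\psi(t)-f_\psi(1/t)-\log t|\le2.$$

**Proof.** Put $G=1+t$, $\sigma=\mathcal L_{1/G}(\psi)$, and $L(t)=H(\sigma)/n$. The two outputs of a beamsplitter with pure inputs have equal entropy, so $L(t)=L(1/t)$.

Since $\mathcal N_t=\mathcal A_G\circ\mathcal L_{1/G}$, (F2) gives $f_\psi(t)\ge L(t)+\log G$. Since $\mathcal L_{1/G}\circ\mathcal N_t=\mathcal N_{1-1/G}\circ\mathcal L_{1/G}$, it also gives $f_\psi(t)\le f_\sigma(1-1/G)+\log G$.

A displacement of $\sigma$ of variance $1-1/G$ can be produced by a displacement of variance $1$ at the vacuum port of $\mathcal L_{1/G}$. By (F3), $f_\sigma(1-1/G)-L(t)\le g(1)=2$. Therefore
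$$0\le f_\psi(t)-L(t)-\log(1+t)\le2.$$
Subtract the same relation at $1/t$. ∎

**Lemma 7 (Interference as noise).** *For all $\rho,\psi$ and $t>0$,*
$$\tfrac1nH(\rho\boxplus\psi)\le f_\psi(t)+\log\Big(1+\frac{1+N_\rho}{kt}\Big).$$

**Proof.** Amplify $\rho\boxplus\psi$ with gain $1/(1-\eta)$. By (F2), this does not lower the entropy. The resulting characteristic function is
$$\chi_\psi(\xi)\,\chi_\rho(\tau\xi)\,e^{-\tau^2|\xi|^2/2}.$$
This is the state $\psi$ displaced by a classical vector $W$, distributed as $\tau$ times a heterodyne outcome of $\rho$. In particular, $\mathbb E|W|^2=n(1+N_\rho)/k$.

Now add an independent Gaussian displacement $Z$ of variance $t$, as in the classical argument of [19]. Again the entropy does not decrease. It becomes $nf_\psi(t)$ plus the Holevo information of $W$. The state can be prepared from $W+Z$, so this information is at most
$$I(W;W+Z)\le n\log\Big(1+\frac{1+N_\rho}{kt}\Big).\qquad∎$$

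**Lemma 8 (Comparison across scales).** *Let $\phi,\psi$ be pure, and put $S=H(\phi\boxplus\psi)/n$. Fix $0\le w\le\kappa$, and write*
$$F_\rho(v)\equiv f_\rho(2^{v+w})-f_\rho(2^{v-w}).$$
*For every real $v$ and integer $j\ge0$, the inequality*
$$F_\psi(v)\le F_\psi(v+2j\kappa-m)+2(1+\mu)(S+1) \tag{10}$$
*holds with $m=\mu=0$. If $w\le\kappa-\frac12$, it also holds for every integer $1\le m\le j$, with $\mu=m/(2j)$.*

**Proof.** Put $f_c(t)=f_{\phi\boxplus\psi}((1-\eta)t)$, and define $F_c$ from $f_c$ as above. A displacement of the output by $\sqrt{1-\eta}\,z$ can be produced by displacing $\psi$ by $z$, or by displacing $\phi$ by $\sqrt k\,z$. By (F3), for $0\le s<t$,
$$f_c(t)-f_c(s)\le\min\{f_\psi(t)-f_\psi(s),\ f_\phi(kt)-f_\phi(ks)\}. \tag{11}$$
So $f_\psi-f_c$ is nondecreasing. It equals $-S$ at zero. By (F1), its limit at infinity is $\log\frac1{1-\eta}\le1$.

Consequently $D_c(v)\equiv F_\psi(v)-F_c(v)$ is nonnegative, and
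$$\sum_iD_c(v_i)\le S+1\quad\text{whenever the }v_i\text{ are at least }2w\text{ apart}. \tag{12}$$
The second bound in (11) gives
$$F_\psi(v)\le F_\phi(v+\kappa)+D_c(v). \tag{13}$$
The unused port $\hat d=\sqrt{1-\eta}\,\hat a-\sqrt\eta\,\hat b$ also has entropy $nS$. The same argument at that port gives a nonnegative function $D_d$ that obeys (12) and
$$F_\phi(v)\le F_\psi(v+\kappa)+D_d(v). \tag{14}$$
Call (13) followed by (14) a round. It advances the argument by $2\kappa\ge2w$. Applying $j$ rounds and then (12) proves (10) for $m=0$.

For $m\ge1$, we use a form of the quantum Stam inequality [17]. Displace $\mathcal N_t(\psi)$ by $z$ and $\mathcal N_{kt}(\phi)$ by $\sqrt k\,z$, with the same Gaussian $z$ of variance $\epsilon$. The output is displaced by $2\sqrt{1-\eta}\,z$. Subadditivity of entropy and (F3) give
$$f_c(2t+4\epsilon)-f_c(2t)\le f_\psi(t+\epsilon)-f_\psi(t)+f_\phi(kt+k\epsilon)-f_\phi(kt).$$
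These functions are concave, so we may take right derivatives to get $4f_c'(2t)\le f_\psi'(t)+kf_\phi'(kt)$. Integration yields
$$F_c(v)\le\tfrac12F_\psi(v-1)+\tfrac12F_\phi(v-1+\kappa).$$
Applying (13) at $v-1$, we obtain
$$F_\psi(v)\le F_\phi(v+\kappa-1)+D_c(v)+\tfrac12D_c(v-1). \tag{15}$$

Number the rounds $0,\dots,j-1$, and use (15) in place of (13) in one block of $m$ consecutive rounds. The total advance is $2j\kappa-m$. Successive arguments of $D_c$, and those of $D_d$, remain at least $2\kappa-1\ge2w$ apart. So, apart from the last terms in (15), the errors sum to at most $2(S+1)$.

Consider the $\lfloor j/m\rfloor$ blocks that start at rounds $0,m,2m,\dots$. If round $i$ has position $l\in\{0,\dots,m-1\}$ in the chosen block, its extra term is $\frac12D_c(v+2i\kappa-l-1)$. Over all blocks together, these arguments are at least $2\kappa-1$ apart. By (12), some block has total extra cost at most
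$$\frac{S+1}{2\lfloor j/m\rfloor}\le\frac mj(S+1).$$
Choosing that block proves (10). ∎

## Appendix B. Proof of the outer bounds

The bounds (2) are due to Yen and Shapiro [4]. We prove the new bounds on $R_1$.

**Reduction to pure states.** Fix a code, and decompose each codeword into pure states. The inputs are then independent random pure states $\phi$ and $\psi$. Let $\bar\rho=\mathbb E\phi$, and define
$$\bar S\equiv\tfrac1n\mathbb EH(\phi\boxplus\psi),\qquad I\equiv\tfrac1n\mathbb EH(\bar\rho\boxplus\psi)-\bar S.$$
Here $nI$ is the information that the output carries about the label of $\phi$, given the label of $\psi$. Fano's inequality and the Holevo bound give $R_1\le I+o(1)$ along any reliable sequence of codes.

After its mean field is removed, the average output has at most $N'$ photons per mode. Concavity of entropy therefore gives
$$I+\bar S\le g(N'). \tag{16}$$
By Lemma 7, for every $t>0$,
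$$I\le\mathbb Ef_\psi(t)-\bar S+\log(1+2^{a-\kappa}/t). \tag{17}$$

**Gaussian codewords.** Under the hypothesis of Theorem 2, we can take every $\psi$ to be pure Gaussian. Up to a displacement and a passive unitary, neither of which changes $f_\psi$, it is a product of squeezed vacua. Their photon numbers $N_i$ satisfy $\sum_iN_i\le nN_\psi$.

After $\mathcal N_t$, the $i$th mode has entropy $g(\nu_i-\frac12)$, where $\nu_i^2=(t+\frac12)^2+2tN_i$. By concavity,
$$\mathbb Ef_\psi(t)\le g\big(t+\sqrt{2tN_B}\big).$$
Taking $t=2^{a-\kappa}$ in (17) gives
$$I\le\log\big(1+2^{a-\kappa}+\sqrt2\cdot2^r\big)+\log e+1,$$
which implies (6).

**Very unequal budgets.** We return to arbitrary codewords. If $b>a+\kappa$, then $r>a$, so $C_1\le g(N_A)\le r+2$. If $b<a-\kappa$, then $C_1\le g(N')\le a-\kappa+3$. In both cases (5) and Theorem 3(1) hold. Assume from now on that $|a-b|\le\kappa$, which means $0\le b-r\le\kappa$.

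**The main estimate.** Let $j\ge0$ be an integer. We make one of two choices:

- $m=\mu=0$ and $w=b-r$;
- if $\kappa\ge1$, an integer $1\le m\le j$, with $\mu=m/(2j)$ and $w=\min\{b-r,\kappa-\frac12\}$.

In both cases Lemma 8 applies, and $b-r-\frac12\le w\le b-r$. Put $z=j\kappa-m/2$.

Lemma 6, at $t=2^{z+w}$ and at $t=2^{z-w}$, gives
$$F_\psi(z)+F_\psi(-z)\ge2w-4.$$
Lemma 8, at $v=-z$, gives
$$F_\psi(-z)\le F_\psi(z)+2(1+\mu)(S+1).$$
Hence $F_\psi(z)\ge w-2-(1+\mu)(S+1)$, that is,
$$f_\psi(2^{z-w})-S\le f_\psi(2^{z+w})-w+3+\mu(S+1).$$
Average over $\phi$ and $\psi$. By (F1) and concavity,
$$\mathbb Ef_\psi(2^{z+w})\le\log(2^b+2^{z+w})+\log e.$$
Inserting these bounds into (17) with $t=2^{z-w}$, we find
$$I\le\log(1+2^{a-\kappa+w-z})+\log(2^{b-w}+2^z)+3+\log e+\mu(\bar S+1).$$
We have $a-\kappa+w\le r$ and $b-w\le r+\frac12$. So the first two terms sum to at most $r+|r-z|+\frac52$. By (4) and (16), $\bar S+1\le b+4-I$. This gives an upper bound on $(1+\mu)I$ that does not depend on the code, and therefore
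$$C_1\le r+\Big|r-j\kappa+\frac m2\Big|+7+\mu(b+4-C_1). \tag{18}$$

**Proof of (5).** Take $m=0$, and let $j\kappa$ be a multiple of $\kappa$ nearest to $r$. We can choose $j\ge0$ because $r\ge-\kappa/2$. Then (18) reads $C_1\le\Gamma+7$.

**Proof of Theorem 3(1).** Here $r\ge2\kappa^3$. Take
$$j=\lceil r/\kappa\rceil\ge2\kappa^2,\qquad m=\lfloor2(j\kappa-r)\rfloor<2\kappa\le j.$$
The absolute value in (18) is at most $\frac12$, and $\mu\le1/(2\kappa)$. If $C_1\ge r$, then $b-C_1\le\kappa$, so
$$C_1\le r+\frac{15}2+\frac{\kappa+4}{2\kappa}\le r+10.$$
The claim about squeezed states now follows from Theorem 2.

**Proof of Theorem 3(2).** Here $r=a-\kappa/2$ and $\Gamma=a$, so $(a,0)\in\mathcal O$. With $m=\min\{j,\lfloor\kappa\rfloor\}$, (18) becomes
$$(1+\mu)(a-C_1)\ge\frac m2-7-4\mu.$$
Since $0\le\mu\le\frac12$, we get $a-C_1\ge m/3-7$. ∎

## Appendix C. Proof of Lemma 5

Write $Q_1=P$, $Q_i=Q$ for $i\ge2$, and $\delta=\ell_j/(4P)$. Note that $\ell_1=1/\ell_j=k^{(j-1)/2}$. Direct calculation gives, for every integer $Q\ge1$,
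$$\sum_qc_Q(q)^2=1,\qquad\sum_qc_Q(q)c_Q(q+1)=\cos\frac\pi{2Q},$$
as well as $\|u_\delta\|=1$ and $\|u_\delta'\|=\pi/(2\delta)$.

**Normalization and energy.** Since $k\ge25$, we have $4Q\le k-1$, so $Q\sum_{i'>i}\ell_{i'}\le\ell_i/4$. If two digit strings of $\psi$ first differ at index $i$, the centers of their bumps are at least $\ell_i/2\ge\ell_j/2$ apart. Thus the bumps of $\psi$ do not overlap. The same argument applies to $\phi$.

It follows that both states are normalized, and that
$$x_B=\sum_iq_i\ell_i+\xi,\qquad x_A=\tau\sum_iq_i'\ell_i+\xi'.$$
Here all digits and the offsets $\xi,\xi'$ are independent, with $|\xi|\le\delta$ and $|\xi'|\le\ell_j/4$.

The wave functions are real and even, so their means vanish. We have $|x_B|\le P\ell_1$ and $\mathbb Ep_B^2=(2\pi P\ell_1)^2$. Likewise, $|x_A|\le\ell_1$ and $\mathbb Ep_A^2=(2\pi\ell_1)^2$. The photon bounds follow from $(1+4\pi^2)/2<21$.

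**Position entropy.** Since $\tau^2\ell_{i-1}=\ell_i$,
$$U=q_1\ell_1+\sum_{i=2}^j(q_i+q'_{i-1})\ell_i+(\xi+\tau\xi'),\qquad|\xi+\tau\xi'|\le2\delta.$$
The support of $U$ has measure at most $2P(4Q)^{j-1}\cdot4\delta\le2\cdot4^{j-1}$. Hence $h(U)\le2j-1$.

**Momentum entropy.** Let $\langle y\rangle=\operatorname{dist}(y,\mathbb Z)$, and let $\|\cdot\|_2$ denote the root mean square. All terms in (9) are nonnegative. Keeping only the overlaps that shift the $i$th digit by one, we get
$$\mathbb E\cos(\ell_ip_B)=\int\psi(x)\psi(x+\ell_i)\,dx\ge\cos\frac\pi{2Q_i}.$$
Since $1-\cos2\pi y\ge8\langle y\rangle^2$, this implies
$$\|\langle\ell_ip_B/2\pi\rangle\|_2\le\frac{\pi}{8Q_i}.$$
In the same way, $\|\langle\tau\ell_ip_A/2\pi\rangle\|_2\le\pi/(8Q)$ for $i<j$. For $i=j$, we have directly $\|\tau\ell_jp_A/2\pi\|_2=\tau\le1/Q$.

Write $\ell_iV/2\pi=K_i+\epsilon_i$, where $K_i$ is a nearest integer. The triangle inequality gives $\|\epsilon_i\|_2\le3/(2Q_i)$. Using $\ell_i=k\ell_{i+1}$ and $Q\ge\frac45\sqrt k$, we obtain
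$$\|K_j\|_2\le P+\tau+\tfrac12\le2P,$$
$$\|K_i-kK_{i+1}\|_2=\|k\epsilon_{i+1}-\epsilon_i\|_2\le\frac{3k}{2Q}+\frac12\le2\sqrt k\qquad(i<j).$$

Suppose that an integer variable lies within root mean square distance $s\ge1$ of a function of a conditioning variable. Adding uniform noise on $[-\frac12,\frac12]$ and using the Gaussian maximum entropy bound shows that its conditional entropy is at most
$$\tfrac12\log\big(2\pi e(s^2+\tfrac1{12})\big)\le\log(5s).$$
The Gaussian bound also gives $h(V|K_1)\le\log(48/(P\ell_1))$. Therefore
$$\begin{aligned}
h(V)&\le H(K_j)+\sum_{i=1}^{j-1}H(K_i|K_{i+1})+h(V|K_1)\\
&\le\log(10P)+(j-1)\log(10\sqrt k)+\log\frac{48}{P\ell_1}\\
&=\log(48\cdot10^j).
\end{aligned}$$
Together with the bound on $h(U)$, this proves $E\le6j+5$.

**Entropy after modulation.** The digit $q_1$ is independent of the other terms in $U$, so $h(X+U)\ge h(X+q_1\ell_1)$. Each value of $q_1$ has probability at most $1/P$. Comparing a sum of Gaussian densities with its integral, we see that $X+q_1\ell_1$ has density at most
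$$\frac1P\Big(\frac1{\ell_1}+\frac1{\sqrt{2\pi t_A}}\Big).$$

Similarly, $h(X+V)\ge h(X+p_B)$. By Fourier inversion, the density of $X+p_B$ is at most
$$\frac1{2\pi}\iint\psi(x)\psi(y)e^{-t_A(x-y)^2/2}\,dx\,dy\le\frac1{2\pi}\sup_x\int_{\operatorname{supp}\psi}e^{-t_A(x-y)^2/2}\,dy,$$
where we used $2\psi(x)\psi(y)\le\psi(x)^2+\psi(y)^2$ on the support. The support consists of intervals of length $2\delta$ whose centers are at least $\ell_j/2$ apart. Comparing the sum over centers with an integral bounds the right side by
$$\frac{2\delta}{2\pi}\Big(2+\frac2{\ell_j}\sqrt{\frac{2\pi}{t_A}}\Big)=\frac1P\Big(\frac1{2\pi\ell_1}+\frac1{\sqrt{2\pi t_A}}\Big).$$

Both densities are thus at most $2/(P\min\{\ell_1,\sqrt{t_A}\})$. A density bounded by $M$ has entropy at least $-\log M$. Adding the two resulting bounds completes the proof. ∎
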